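# Finding the Winning Ticket at Any Depth: Polynomial-Time Recovery of Deep Pruned ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *lottery ticket hypothesis* suggests that a well-pruned network is easier to learn than a dense one. Zhang et al. made this precise for one hidden layer, with the pruning mask supplied to the learner. We treat ReLU networks of any depth $L$ whose mask is unknown. The weights may be adversarial, subject to bounds on their magnitudes and on the biases. The structural requirements are that every fan-in exceeds a large constant and that the mask has no cycle of length at most $6L$.

From Gaussian inputs and noisy scalar labels, our algorithm recovers the mask exactly and the weights of every layer up to symmetries. If $r$ bounds the fan-in and fan-out, its cost is polynomial in $r^L$. For masks of comparable degrees this is polynomial time, even at logarithmic depth. Under a polylogarithmic lower bound on the fan-in, stochastic gradient descent on the recovered mask then converges linearly. When $r^L=s^{o(1)}$, the sample complexity is $s^{1+o(1)}$ in the number $s$ of non-pruned weights, and logarithmic in the input dimension.

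The prediction guarantee extends, with vanishing error, to random masks. Some condition on cycles is necessary for correlational algorithms, whose cost is otherwise doubly exponential in $L$.

## 1 Introduction

The lottery ticket hypothesis [1] asserts that a dense network contains a sparse sub-network, the *winning ticket*, that trains at least as well in isolation. Zhang, Wang, Liu, Chen and Xiong [2] proposed an explanation in the oracle-learner setup, where an unknown pruned network generates the labels. They showed that the number of samples needed to learn the oracle is governed by its non-pruned weights rather than by the input dimension.

Their oracle has one hidden layer, and their main theorems assume that the learner's mask covers the oracle's. Winning tickets, however, are observed in deep networks, and finding the mask is the expensive part. Sparsity alone does not make that search easy. A neuron at depth $L$ with fan-in $r$ can depend on $r^L$ of the $d$ inputs, so enumerating its possible supports takes time about $d^{r^L}$.

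We show that the absence of short cycles in the mask removes this obstacle for all non-degenerate weights.

**Contributions**:

1. **Recovery of mask and weights at any depth.** The algorithm needs no initialization and no randomness in the weights. The exponent of its running time depends on neither the depth nor the fan-in.

2. **Nearly linear sample complexity.** Near the oracle, the risk of the deep pruned network grows quadratically, and stochastic gradient descent (SGD) converges linearly up to the noise level. In total, $s\cdot r^{O(L)}$ samples suffice, up to logarithmic factors and the usual dependence on noise.

3. **The role of short cycles.** For an arbitrary mask, the test error is controlled by the number of short cycles. This covers random pruning. With no restriction on cycles, we prove a lower bound that is doubly exponential in the depth.

**Notations.** Constants $C,c>0$ depend only on the parameter $B$ of Section 2 and may change between lines. The relations $\lesssim$ and $\asymp$ hide such constants. For a vector, $\|\cdot\|$ is the Euclidean norm. For a function, $\|\cdot\|_p$ is the Gaussian $L^p$ norm. We write $x_I=\prod_{i\in I}x_i$ and use $\operatorname{sd}$ for standard deviation.

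### 1.1 Related Work

**Winning tickets.** Strong lottery ticket theorems [3] show that good sub-networks exist, without giving an efficient way to learn them. The learning guarantees for pruned networks in [2, 4] concern learners with one hidden layer.

**Learning ReLU networks.** Positive combinations of ReLUs are now learnable in fully polynomial time [5, 6]. For deeper networks, the algorithm of [7] is exponential in the network size, and two hidden layers are already hard under Gaussian inputs [8]. Networks of constant depth with random weights can be learned to error $\varepsilon$ in time $d^{\mathrm{poly}(1/\varepsilon)}$ [9]. Recent results on depth cover label hierarchies [10], random grammars [11] and compositional polynomial targets [12]. We know of no earlier polynomial-time guarantee from samples for ReLU networks with growing depth, unknown wiring and adversarial weights.

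**Sparse and tree-structured models.** The closest precedents are the following. Arora et al. [13] learn random sparse deep *generative* networks by reconstructing the graph from correlations. There the weights are random and a whole layer is observed. Schapire [14] learns probabilistic read-once formulas, and Golea et al. [15] learn restricted non-overlapping perceptron networks. The idea of reading a topology from low-order correlations comes from these works. Our class contains read-once ReLU networks, and also allows every hidden neuron to be shared.

**Other borrowed ideas.** Ratios of slopes and locations of kinks are used to extract networks from *queries* in [16]. Gaussian integration by parts as a substitute for gradient access appears in [17]. Our lower bound uses sign symmetry to make networks orthogonal, as in [18].

## 2 Problem Formulation

The **mask** is a layered graph $G$ with inputs $V_0=\{1,\dots,d\}$ and hidden layers $V_1,\dots,V_L$, where $L\ge2$. It has $s$ edges and $n=|V_L|$ *top* neurons. A neuron $v\in V_\ell$ has a set $\mathrm{pa}(v)\subseteq V_{\ell-1}$ of $r_v$ parents. With $h_i=x_i$ on the inputs, the **oracle** computes

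$$t_v=b_v+\sum_{u\in \mathrm{pa}(v)}w_{vu}h_u,\qquad h_v=\max\{t_v,0\},\qquad f=\sum_{k\in V_L}a_kh_k .$$

We observe independent samples $(\boldsymbol x,y)$ with $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ and $y=f(\boldsymbol x)+\xi$. The noise $\xi$ is independent of $\boldsymbol x$ and has mean zero and variance at most $\sigma^2$.

Fix $B\ge3$, and let $r_0=r_0(B)$ be a sufficiently large constant. We make four assumptions.

- **(A1) Normalization.** $\operatorname{Var}t_v=1$ and $|\mathbb E t_v|\le B$.
- **(A2) Magnitudes.** $r_v^{-B}\le|w_{vu}|\le r_v^{-1/B}$ and $1/B\le\sqrt n\,|a_k|\le B$.
- **(A3) Degrees.** $r_0\le r_v\le r$, every node has at most $r$ children, and every hidden neuron has a directed path to $V_L$. Inputs may be unused.
- **(A4) No short cycles.** As an undirected graph, $G$ has no cycle of length at most $6L$. The output is not a node of $G$.

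Unit variance is a choice of scale, and the bound on the mean is the kind that batch normalization enforces. Assumption (A2) allows a polynomial range around the usual size $r_v^{-1/2}$. All signs are arbitrary. Throughout,

$$R=r^L .$$

To describe the **learner**, we remove two ambiguities. First, we designate one parent $v^*$ of each neuron and rescale the neurons by positive factors, $\tilde t_v=\lambda_vt_v$ and $\tilde h_v=\lambda_vh_v$, so that each designated weight is $\pm1$. Second, we use $\max\{t,0\}=(|t|+t)/2$ in the top layer. Up to an additive constant, $f$ then has the form

$$f_{\boldsymbol\theta}=\frac1{\sqrt n}\Big(\sum_{k\in V_L}\alpha_k|\tilde t_k|+\sum_{u\in V_{L-1}}\chi_u\tilde h_u\Big).\tag{1}$$

The sign of $\tilde t_k$ is immaterial in (1), and we choose it to make the designated weight $-1$. The designated weights are frozen. The vector $\boldsymbol\theta$ lists the other weights, the biases, and the $\alpha_k$ and $\chi_u$. Its true value is $\boldsymbol\theta^*$. The test error is $\operatorname{err}(\boldsymbol\theta)=\operatorname{sd}(f_{\boldsymbol\theta}-f)$; the additive constant can be fitted last by averaging residuals.

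The learner knows $B,r,L,n,\sigma$. We ask: 1. Can the **mask** be found efficiently? 2. What is the **sample complexity** of learning the oracle? 3. Which **property of the mask** makes this possible?

## 3 Algorithm and Theoretical Results

Section 3.1 gives the recovery theorem, Section 3.2 treats training, and Section 3.3 treats masks with cycles. Sections 3.4 and 3.5 discuss the proofs and the limitations. Complete proofs are in the appendices.

### 3.1 Global Recovery of the Mask and Weights

**Algorithm 1**

1. Estimate $H_{ii'}=\mathbb E[yx_ix_{i'}]$ and $T_{ii'm}=\mathbb E[yx_ix_{i'}x_m]$ for distinct inputs.
2. Find the inputs of each top neuron from the non-zero entries, and the wiring below it from their ratios (Appendix B).
3. Proceeding upward, obtain each weight as a ratio of two correlations and each bias as the endpoint of a flat stretch of a regression function. Then solve for the output weights (Appendix C). Call the result $\hat{\boldsymbol\theta}$.
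4. Run SGD from $\hat{\boldsymbol\theta}$ with step size $\eta$. Each iteration uses two fresh samples and the loss $\frac14(f_{\boldsymbol\theta}(\boldsymbol x)-f_{\boldsymbol\theta}(\boldsymbol x')-y+y')^2$, and then projects onto a small cube around $\hat{\boldsymbol\theta}$.

Our main theorem has two implications.

1. **The ticket can be found.** Moments of order two and three determine the entire mask, whatever the depth.
2. **Depth has a polynomial price.** The cost is polynomial in $R$, which bounds the number of inputs below one neuron.

**Theorem 1 (Recovery).** *Assume (A1)–(A4), and let $\varepsilon,\delta\in(0,1)$. Steps 1–3 use*

$$N=n\,(1+\sigma^2)\,(R/\varepsilon)^{C}\log(d/\delta)$$

*samples and $\operatorname{poly}(d,N)$ time. With probability at least $1-\delta$, they return the mask up to renaming of hidden neurons, the frozen signs, and an estimate with $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le\varepsilon$ and $\operatorname{err}(\hat{\boldsymbol\theta})\le\varepsilon$.*

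**Remark 1.1 (Polynomial time).** Under (A4), the sub-network below a top neuron is a tree, so $(\min_v r_v)^L\le d$. If $r\le(\min_vr_v)^{O(1)}$, the time is therefore polynomial in $d$, $n$, $\sigma$ and $1/\varepsilon$ at every depth.

**Remark 1.2 (Admissible masks).** There are $2r$-regular graphs of girth greater than $6L$ on $r^{O(L)}$ vertices [19]. Orient one so that all in-degrees and out-degrees equal $r$. Take a copy of its vertex set for each layer, and let its arcs connect consecutive layers. A cycle in this mask projects to a closed non-backtracking walk, so (A4) holds. The theorem thus covers depth $\Theta(\log n/\log r)$ with fan-in and fan-out $r$.

### 3.2 Local Geometric Structure and Convergence

In this subsection we also assume

$$r_v\ge(\log R)^B\quad\text{for all }v.\tag{2}$$

Gradients use the left derivative at kinks.

**Theorem 2 (Local geometry).** *Assume (A1)–(A4) and (2). There are constants $C_1,C_2$ such that every $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\theta^*$ with $\|\boldsymbol\Delta\|_\infty\le R^{-C_1}$ satisfies*

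$$\frac{\|\boldsymbol\Delta\|^2}{nR^{C_2}}\le\operatorname{err}(\boldsymbol\theta)^2\le\frac{R^{C_2}\|\boldsymbol\Delta\|^2}{n},\qquad \operatorname{Cov}\big(f_{\boldsymbol\theta}-f,\langle\nabla_{\boldsymbol\theta} f_{\boldsymbol\theta},\boldsymbol\Delta\rangle\big)\ge\tfrac12\operatorname{err}(\boldsymbol\theta)^2 .$$

**Theorem 3 (Convergence).** *Under the same assumptions, suppose the cube in Step 4 has side $R^{-C_1}$ and contains $\boldsymbol\theta^*$. For $\eta\le R^{-C}$, the $J$-th iterate satisfies*

$$\mathbb E\operatorname{err}(\boldsymbol\theta_J)^2\le R^C\big(e^{-\eta J/(nR^C)}+\eta\sigma^2\big).$$

**Remark 3.1 (Sample complexity).** Theorem 1 supplies the cube. Since $n\le s$, Algorithm 1 reaches root-mean-square error $\varepsilon$, on the success event of Steps 1–3, with

$$N\le s\,R^C\Big[(1+\sigma^2)\log\frac d\delta+\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac2\varepsilon\Big].$$

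For polylogarithmic fan-in and $L=o(\log s/\log\log s)$, the leading factor is $s^{1+o(1)}$.

**Remark 3.2 (Near optimality).** In the masks of Remark 1.2, changing signs of first-layer weights preserves the law of each $t_v$. This gives $2^{s/L}$ admissible oracles. With unit Gaussian noise, one sample carries $O(\log R)$ bits. By Fano's inequality, recovering these signs requires $\Omega(s/(L\log R))$ samples.

### 3.3 Masks with Short Cycles

**Theorem 4 (Arbitrary masks).** *Assume (A1)–(A3), and let $K$ be the number of cycles of length at most $30L$. With the resources and success probability of Theorem 1, one can compute $\hat f$ with*

$$\operatorname{sd}(\hat f-f)\le\varepsilon+R^C\sqrt{K/n}.$$

**Remark 4.1 (Random pruning).** Take $n$ relevant inputs and hidden layers of width $n$. Divide each layer into $r$ equal groups, and join every two groups in consecutive layers by a uniformly random perfect matching. If $R\le n^c$, then with probability $1-o(1)$ the error bound is at most $\varepsilon+n^{-1/4}$ (Appendix E). The weights may be chosen after the mask is drawn.

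A *correlational algorithm* sees the labels only through estimates of $\mathbb E[y\psi(\boldsymbol x)]$ with $\|\psi\|_2\le1$, each with adversarial error at most $\varepsilon_0$. Steps 1–3 are of this type.

**Theorem 5 (Lower bound).** *Let $r\ge r_0$ be a multiple of $16$, and let $d\ge r2^L$. Suppose a correlational algorithm uses $q$ estimates and, with probability at least $1/2$, reaches error $c$ on every oracle satisfying (A1)–(A3) with $n=4$. Then*

$$q/\varepsilon_0^2\ge c\binom{\lfloor 2d/r\rfloor}{2^L}.$$

When $R\le\sqrt d$, this is $d^{\Omega(2^L)}$.

### 3.4 The Sketch of Proofs and Technical Novelty

Two inputs that reach a top neuron through different parents share no other top neuron. Multiplying the label by one input therefore isolates a single tree, whatever the signs elsewhere in the network.

Within a tree, each layer shrinks a correlation by roughly one weight. Two inputs share this loss after their paths merge, so the size of a joint correlation reveals where they merge. A constant-factor error per layer would erase this information. We prove a contraction estimate that keeps the *total* error within a constant factor at every depth.

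A similar difficulty arises for the weights. Each layer is visible only at strength $R^{-C}$, so regressing on estimated features could lose a factor $R^{CL}$ overall. We use the estimated features only to select a region where two paths are active. On that region, a ratio of correlations equals a weight, and errors in lower layers do not enter. The biases lose only a factor $O(r)$ per layer.

### 3.5 Limitations

The inputs are Gaussian, the constant $r_0$ is large, and we have not optimized the exponents. Masks obtained by pruning trained networks may have many short cycles. For random masks we prove vanishing test error, but not exact recovery. The mask is found by a moment method; we do not analyze iterative magnitude pruning.

## 4 Conclusions

A non-degenerate pruned ReLU network without short cycles can be recovered from its inputs and outputs at any depth, with no prior knowledge of its mask. The sample complexity is proportional to the number of non-pruned weights, up to $r^{O(L)}$ and logarithmic factors. Theorem 5 shows that, for correlational algorithms, efficient learning depends on how the surviving weights are wired as well as on how many there are.

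## Appendix A: Preliminaries

Put $\gamma_v=r_v^{-1/B}$ and $\gamma_0=r_0^{-1/B}$. The constants do not depend on $r_0$, which is chosen last. In particular, $C\gamma_0$ is as small as we need, and $c^L\ge1/R$.

The *cone* of $v$ consists of $v$ and all nodes with a directed path to $v$. Its set of inputs is $S(v)$. The *branches* of $v$ are the cones of its parents.

**Lemma 1 (Graph structure).** *Every cone is a tree. Let $i,m\in S(v)$ lie in different branches of $v$, and let $v',v''$ be in the layer of $v$.*

*(a) If $i,m\in S(v')$, then $v'=v$.*

*(b) If $i,z\in S(v')$ and $z,m\in S(v'')$, then $v\in\{v',v''\}$.*

*Proof.* Two directed paths with the same endpoints would create a cycle of length at most $2L$, so cones are trees. In (b), the path $i\to v\leftarrow m$ and the walk $i\to v'\leftarrow z\to v''\leftarrow m$ have at most $6L$ edges together. Their union is a tree, so the walk passes through $v$. Its only nodes in that layer are $v'$ and $v''$. For (a), take $z=m$ and $v''=v'$. ∎

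In particular, the parents of a neuron are independent, and a neuron is determined by its layer and its input set.

Let $P_{v,u}$ be the product of the weights on the path from $u$ to $v$, so that $R^{-B}\le|P_{v,u}|\le1$. Then $t_v$ is monotone in $h_u$, in the direction given by the sign of $P_{v,u}$. Let $i(v)$ be the input reached from $v$ by following designated parents. The scale factor is $\lambda_v=1/|P_{v,i(v)}|\in[1,R^B]$.

**Lemma 2 (Locality).** *If each $g_k$ depends only on $\boldsymbol x_{S(k)}$, then for $p\in\{2,4\}$,*

$$\Big\|\sum_{k\in V_L}(g_k-\mathbb Eg_k)\Big\|_p^2\le CR^2\sum_k\|g_k\|_p^2 .$$

*Also, $\sum_k\operatorname{Var}\mathbb E[g\mid \boldsymbol x_{S(k)}]\le R\operatorname{Var}g$ for every $g\in L^2$.*

*Proof.* Each $S(k)$ has at most $R$ elements, and each input lies in at most $R$ of these sets. Greedy coloring splits them into at most $R^2$ classes of disjoint sets. Expand the $p$-th moment of the independent sum in each class, and then apply the triangle and Cauchy–Schwarz inequalities. For the second claim, each non-constant term in the Hermite expansion of $g$ is counted at most $R$ times. ∎

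Each $h_k$ is $R$-Lipschitz, so Lemma 2 gives $\|f-\mathbb Ef\|_4\le R^C$. Neither fact uses (A4).

We also need a sensitivity bound. Write $f_{\boldsymbol\theta}=n^{-1/2}\sum_kF_k$ by assigning each term $\chi_u\tilde h_u$ to one child of $u$. The rescaled weights have magnitude at least $R^{-2B}$, and their path products have magnitude at most $R^B$. If $\|\boldsymbol\Delta\|_\infty\le R^{-3B}$, these products change by at most a factor of two. For a fixed activation pattern, $F_k$ and the preactivations in its cone are then polynomials in $O(R)$ parameters, with first and second derivatives at most $R^C(1+\|\boldsymbol x_{S(k)}\|)$. Each parameter occurs in at most $R$ cones, so Lemma 2 gives

$$\|f_{\boldsymbol\theta}-f-\mathbb E(f_{\boldsymbol\theta}-f)\|_4^2\le R^C\|\boldsymbol\Delta\|^2/n.\tag{3}$$

For a signed measure or density on $\mathbb R$, let $\|\nu\|_*=\int e^{|t|}\,d|\nu|(t)$. This norm is submultiplicative under convolution. A *remainder* of $v$ is $t_v$ with the terms of at most three parents deleted. Let $\varphi$ be the standard normal density, and put $c_0=\varphi(11B)/2$.

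**Lemma 3 (Local limit).** *The law of a remainder $X$ of $v$ is $p(t)\,dt+\rho$, where $p,\rho\ge0$ and*

$$p\ge c_0\text{ on }[-10B,10B],\qquad \|p^{(j)}\|_*\le C\ \ (0\le j\le4),\qquad\|\rho\|_*\le Ce^{-c/\gamma_v^2}.$$

*Proof.* We induct on the layer, with the additional claim $\mathbb Ee^{2|X|}\le C_0:=2e^{2B+5}$. In the first layer $X$ is Gaussian, and all claims hold.

In a higher layer, write $\gamma=\gamma_v$. The parents are independent and satisfy $c_0/12\le\operatorname{Var}h_u\le1$. Hence $1\le\sum_uw_{vu}^2\le C$. Deleting three terms changes the mean and variance by $O(\gamma)$. For $|z|\le2$, Taylor expansion gives

$$\log\mathbb Ee^{zw_{vu}(h_u-\mathbb Eh_u)}\le\tfrac12z^2w_{vu}^2\operatorname{Var}h_u+C|w_{vu}|^3 .$$

These bounds sum to at most $3$, which proves the additional claim.

Next we use the standard device of splitting off a uniform component. By induction, $h_u$ can be generated by *selecting* $u$ with probability $c_0$ and, if it is selected, drawing $h_u$ uniformly from $[1,2]$. By Hoeffding's inequality, the selected squared weights sum to at least $c_0/4$, except with probability $e^{-c/\gamma^2}$. Let $\rho$ be the part of the law arising from that exception. Cauchy–Schwarz gives the bound on $\|\rho\|_*$.

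For any other selection, divide the selected parents into four groups, each with squared weights summing to at least $c_0/20$. The centered sum $U$ of a group is subgaussian and has a symmetric log-concave density $g$ with variance $\asymp1$. Integration by parts gives $\|g'\|_*=2g(0)+\mathbb Ee^{|U|}\le C$.

Given the selection, $X$ is the sum of four such variables and an independent variable $Y$. Jensen's inequality gives $\mathbb Ee^{|Y|}\le\mathbb Ee^{|X|}$. Placing at most one derivative on each of the four densities, and averaging over selections, proves $\|p^{(j)}\|_*\le C$.

In particular, $p$ is $C$-Lipschitz. By the Berry–Esseen theorem, the distribution function of $X$ is within $C\gamma$ of that of $\mathcal N(\mathbb Et_v,1)$. Averaging over an interval of length $\sqrt\gamma$ gives $|p(t)-\varphi(t-\mathbb Et_v)|\le C\sqrt\gamma$. This constant depends only on $c_0$ and $C_0$, so the lower bound holds for large $r_0$ and the induction closes. ∎

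We use the following consequence repeatedly.

**(P)** Fix the output of the first node of a directed path at a value of magnitude at most $8B$. Then all later nodes on the path have preactivation in $[1,2]$ with probability at least $c_0^L\ge1/R$.

Indeed, each step adds a shift of magnitude at most one to an independent remainder.

## Appendix B: Recovery of the Mask

Fix a top neuron $k$. For inputs in its cone, the *join* $i\vee i'$ is the node where their paths to $k$ meet. Of the three pairwise joins of a triple, two equal a node $j'$, and the third is a node $j$ at or below $j'$. The triple is *binary* if $j\ne j'$. Sets of one or two inputs also count as binary. Put $Z_{v,I}=\mathbb E[x_Ih_v]$.

**Lemma 4 (Size of correlations).** *There are numbers $\Lambda_v$ on the cone, with $\Lambda_k=1$ and $\Lambda_u/\Lambda_v\asymp|w_{vu}|$ on edges, such that*

$$|Z_{k,\{i,i'\}}|\asymp\frac{\Lambda_i\Lambda_{i'}}{\Lambda_{i\vee i'}},\qquad|Z_{k,\{i,i',m\}}|\lesssim\frac{\Lambda_i\Lambda_{i'}\Lambda_m}{\Lambda_j\Lambda_{j'}} .$$

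*The second relation holds with $\asymp$ for binary triples.*

*Proof.* For nonempty $I\subseteq S(v)$, define $\nu_{v,I}(A)=\mathbb E[x_I\mathbf 1\{t_v\in A\}]$, with $t_i=x_i$ on inputs. This measure has total mass zero. For any measure $\nu$ attached to a node, let $\mu$ be its image under the node's activation, and let $Z(\nu)$ be the first moment of $\mu$. Then $|Z(\nu)|\le\|\mu\|_*\le\|\nu\|_*$.

*One layer.* Attach zero-mass measures $\nu_1,\dots,\nu_q$, with $q\le3$, to distinct parents of $v$ with weights $w_1,\dots,w_q$. Let $\mu^w$ be the image of $\mu$ under multiplication by $w$. Propagate these measures to

$$\nu=\operatorname{law}(X)*\mu_1^{w_1}*\dots*\mu_q^{w_q},$$

where $X$ is the corresponding remainder. By independence, the $\nu_{v,I}$ obey this rule.

For a function $g$ and $|w|\le1/2$, Taylor's formula gives

$$\|g*\mu^w\|_*\le C|w|\,\|\mu\|_*\|g'\|_*,\qquad\|g*\mu^w+wZg'\|_*\le Cw^2\|\mu\|_*\|g''\|_* .$$

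Apply this to $p$, one factor at a time. The part $\rho$ is absorbed in the error, because $|w_l|\ge\gamma_v^{B^2}$ while $\|\rho\|_*\le Ce^{-c/\gamma_v^2}$. We obtain

$$\Big\|\nu-(-1)^qp^{(q)}\prod_lw_lZ(\nu_l)\Big\|_*\le C\gamma_0\prod_l|w_l|\,\|\nu_l\|_* .\tag{4}$$

Now $Z(-p')=\int_0^\infty p$ and $Z(p'')=p(0)$ both lie in $[c,C]$. It follows by induction that binary sets satisfy

$$\|\nu_{v,I}\|_*\le C'|Z_{v,I}|,\qquad|Z_{v,I}|\asymp\prod_{u\in\mathrm{pa}(v):\,I\cap S(u)\ne\emptyset}|w_{vu}Z_{u,I\cap S(u)}| .\tag{5}$$

To check the step, call the product $\Pi$. By (4), $\|\nu_{v,I}\|_*\le(C+C\gamma_0C'^2)\Pi$ and $|Z_{v,I}|\ge(c-C\gamma_0C'^2)\Pi$. Choose $C'$ large, and then $\gamma_0$ small.

*Many layers.* Propagate a single zero-mass measure $\nu$ from $u$ up to $v$, obtaining $\nu_v$. We claim that for any $i\in S(u)$,

$$Z(\nu_v)=\frac{Z_{v,i}}{Z_{u,i}}\Big(Z(\nu)+O(\gamma_0)\|\nu\|_*\Big),\tag{6}$$

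whatever the length of the path.

At a node $z$ on the path, write $\nu_z=A_z\nu_{z,i}+\nu'_z$ with $Z(\nu'_z)=0$, and put $D_z=\|\nu'_z\|_*/|Z_{z,i}|$. Initially $A_u=Z(\nu)/Z_{u,i}$ and $D_u\le C\|\nu\|_*/|Z_{u,i}|$. The main term in (4) vanishes for $\nu'_z$. By (5), its image at the next node $z'$ therefore has norm at most $C\gamma_0D_z|Z_{z',i}|$. Hence both $|A_{z'}-A_z|$ and $D_{z'}$ are at most $C\gamma_0D_z$. Summing the geometric series proves (6).

*Conclusion.* Define $\Lambda_v=|Z_{k,i(v)}/Z_{v,i(v)}|$. By (5) and (6), $|Z_{v,i}|\asymp\Lambda_i/\Lambda_v$ for all $i\in S(v)$, and $\Lambda_u/\Lambda_v\asymp|w_{vu}|$.

For a binary set, a stretch from $u$ to $v$ without a merge multiplies $|Z|$ by a factor $\asymp\Lambda_u/\Lambda_v$. When two sets $I_1,I_2$ merge at $j$, (5) gives $|Z_{j,I_1\cup I_2}|\asymp|Z_{j,I_1}Z_{j,I_2}|$. There are at most two merges, and multiplying these factors gives the stated sizes.

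If three paths merge at once at $j$, (4) gives $\|\nu_{j,I}\|_*\lesssim\Lambda_i\Lambda_{i'}\Lambda_m/\Lambda_j^3$. The upper bound then follows from (6). ∎

Call $I\subseteq S(k)$ *private* if it lies in no other top input set. Then $\mathbb E[fx_I]=a_kZ_{k,I}$. By Lemma 1(a), every set that meets two branches of $k$ is private.

All the scales in Lemma 4 are at least $R^{-C}$. Estimating $H$ and $T$ within $n^{-1/2}R^{-C}$, for a larger $C$, thus affects only the constants in the following three steps.

**Top input sets.** Connect $i$ and $i'$ if $H_{ii'}$ or some $T_{ii'm}$ is detectably non-zero. If they share no top neuron, all these moments vanish. Suppose they share $k$. If their join is $k$, then $H_{ii'}$ is large. Otherwise $T_{ii'm}$ is large for any $m$ in another branch. Thus two inputs are connected exactly when they share a top neuron.

For each edge, form the intersection of the closed neighborhoods of its endpoints, and keep it if it is a clique. By Lemma 1(b), a pair with join $k$ produces $S(k)$, and $S(k)$ is a maximal clique. Every intersection contains some $S(k)$. The retained sets are therefore exactly the $S(k)$. From now on, privacy can be tested.

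**Three inputs in different branches.** For a pairwise private triple in $S(k)$, Lemma 4 gives

$$\frac{T_{ii'm}^2}{\sqrt n\,|H_{ii'}H_{im}H_{i'm}|}\lesssim\frac1{\Lambda_j},$$

with $\asymp$ for binary triples. Call such a triple *tight* if the left side exceeds $\gamma_0^{-1/2}$. Pairwise private binary triples are tight, since $\Lambda_j\le C\gamma_0$. Triples in three different branches are not tight.

Choose a pairwise private triple that is not tight and for which no fourth input forms a tight triple with each of its three pairs. A triple in three different branches qualifies, because a fourth input shares a branch with at most one member. No other triple qualifies. A binary triple is tight, and a triple merging at a single node below $k$ is excluded by any input in another branch. We call the three chosen inputs *anchors*.

**The tree.** For anchors $m,m',m''$, put

$$\hat\Lambda_m=\big(\sqrt n\,|H_{mm'}H_{mm''}/H_{m'm''}|\big)^{1/2}\asymp\Lambda_m .$$

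For distinct $i,i'\in S(k)$, define

$$D(i,i')=\max\Big\{1,\ \max_m\frac{\hat\Lambda_m|T_{ii'm}|}{\sqrt n\,|H_{im}H_{i'm}|}\Big\},$$

where $m\notin\{i,i'\}$ ranges over the anchors for which $\{i,m\}$ and $\{i',m\}$ are private. By Lemma 4, each ratio is $\lesssim\Lambda_{j'}/\Lambda_{i\vee i'}\le1/\Lambda_{i\vee i'}$. If $i\vee i'\ne k$, an anchor in another branch attains this order. Hence $D(i,i')\asymp1/\Lambda_{i\vee i'}$ in all cases.

Fix $i$, sort the values $D(i,\cdot)$ in decreasing order, and cut wherever consecutive values differ by a factor greater than $\gamma_0^{-1/2}$. Values with the same join differ by a factor at most $C$, and values with different joins by at least $c/\gamma_0$. The first $\ell$ groups, together with $i$, therefore form the input set of the layer-$\ell$ neuron between $i$ and $k$. This recovers every cone. Identifying neurons with the same layer and input set recovers $G$.

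## Appendix C: Recovery of the Weights

For a neuron $v$ in the cone of $k$, choose an input $m$, a set $A$ and a function $\tau$ of $\boldsymbol x_A$ as follows.

- **Case (a): $v\ne k$.** Take $m$ in a branch of $k$ that does not contain $v$. Put $A=S(v)$ and $\tau=t_v$.
- **Case (b): $v=k$.** Take a parent $u_0$ and an input $m\in S(u_0)$. Put $A=S(k)\setminus S(u_0)$, and define $\tau$ by $\pm t_k=\tau-|w_{ku_0}|h_{u_0}$.

**Lemma 5 (Isolation).** *We have $\mathbb E[fx_m\mid \boldsymbol x_A]=\Gamma(\tau)$, where $\Gamma$ is monotone, $|a_k|$-Lipschitz, and constant on $(-\infty,0]$. Moreover, $|\Gamma'|\ge\kappa:=n^{-1/2}R^{-C}$ almost everywhere on $(0,8B]$ in case (a), and on $(0,R^{-B}]$ in case (b).*

*Proof.* By Lemma 1(a), no other top neuron depends on both $x_m$ and $\boldsymbol x_A$. Those neurons contribute only a constant.

We first prove an auxiliary estimate. Let $m$ lie below the parent $u'$ of a neuron $v'$. Let $Y$ be $t_{v'}$ with at most one other parent's term deleted. Since $Y$ is monotone in $x_m$, the function $z\mapsto\mathbb E[x_m\mathbf 1\{Y>z\}]$ has a constant sign. We claim that

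$$\big|\mathbb E[x_m\mathbf 1\{Y>z\}]\big|\ge R^{-C}\qquad(|z|\le1).\tag{7}$$

Write $Y=X+wh_{u'}$ and integrate over the remainder $X$. By Lemma 3 and the constancy of sign, the left side is at least

$$c_0\Big|\int_{-1}^1\mathbb E[x_m\mathbf 1\{wh_{u'}>z'\}]\,dz'\Big|=c_0\big|\mathbb E[x_m\operatorname{clip}(wh_{u'})]\big|,$$

where $\operatorname{clip}$ truncates to $[-1,1]$. By Gaussian integration by parts, this is $c_0|P_{v',m}|$ times the probability that the path from $m$ to $u'$ is active and $|wh_{u'}|<1$. Now (P) gives (7).

In case (a), the conditional expectation depends on $\boldsymbol x_A$ only through $h_v$, so $\Gamma$ is constant for $\tau\le0$. Let $u$ be the parent of $k$ whose cone contains $v$, and write $t_k=w_{ku}h_u+Y$. Put $\Psi(z)=\mathbb E[x_m\mathbf 1\{Y>-z\}]$. With $h_v$ fixed at $z>0$,

$$\Gamma'(z)=a_kP_{k,v}\,\mathbb E\big[\Psi(w_{ku}h_u)\,\mathbf 1\{\text{all neurons strictly between $v$ and $k$ are active}\}\big].$$

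The integrand has a constant sign, and (P) and (7) give the lower bound.

In case (b), reversing the sign of $t_k$ changes $h_k$ by $t_k$, whose contribution is constant. Thus $\Gamma'(z)=a_k\mathbb E[x_m\mathbf 1\{|w_{ku_0}|h_{u_0}<z\}]$. This vanishes for $z<0$. For almost every $z>0$ it equals $-a_k\mathbb E[x_m\mathbf 1\{t_{u_0}>z/|w_{ku_0}|\}]$, and (7) applies. In both cases, the formula for $\Gamma'$ also gives the Lipschitz bound. ∎

**Proof of Theorem 1.** Put $Q=R/\varepsilon$ and $\vartheta=Q^{-C}$, with $C$ large. Define $e_\ell=(15r)^\ell\vartheta Q^3$, so that $e_L\le\vartheta Q^5$.

We process each top cone separately, and work on the *box* $\|\boldsymbol x_{S(k)}\|_\infty\le Q$. There $|h_u|\le Q^3$. The complement has probability at most $2Re^{-Q^2/2}$. All functions below have $L^2$ norm at most $Q^C$, with a further factor $n^{-1/2}$ for $\Gamma$ and $\Gamma'$. By Cauchy–Schwarz, the complement contributes less than any of our tolerances.

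We construct estimates upward, maintaining for each neuron $v$ in layer $\ell$ the following three properties.

- Its frozen sign is correct, and its rescaled weights have relative error at most $\vartheta$.
- On the box, $|\hat t_v-\lambda_vt_v|\le\lambda_ve_\ell$.
- We know a number $\hat\lambda_v$ with $\lambda_v/\hat\lambda_v\in[0.9,1.1]$.

For $v=k$ we use the sign convention of Section 2.

*Weights.* Let $\varsigma_v$ be the sign of $P_{v,i(v)}$. The rescaled weights satisfy

$$\tilde w_{vu}=\varsigma_v\varsigma_u\,P_{v,i(u)}/P_{v,i(v)} .\tag{8}$$

Fix a parent $u\ne v^*$. If $v=k$, choose $u_0\notin\{u,v^*\}$ in Lemma 5. Let $\operatorname{ramp}$ be zero below $1/4$, one above $1/2$, and linear in between. Set

$$\omega=\prod_z\operatorname{ramp}(\hat t_z/\hat\lambda_z),$$

where $z$ ranges over the hidden neurons strictly below $v$ on the paths from $i(u)$ and $i(v)$. This is a known $R^C$-Lipschitz function of $\boldsymbol x_A$. On the box, it vanishes unless both paths are active. For $i\in\{i(u),i(v)\}$, integration by parts therefore gives

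$$\mathbb E[fx_m(x_i\omega-\partial_i\omega)]=\mathbb E[\omega\,\Gamma'(\tau)\,\partial_i\tau]=\pm P_{v,i}\,\mathbb E[\omega\,\Gamma'(\tau)],\tag{9}$$

with the same sign for both inputs, up to the negligible contribution from outside the box.

By (P), with probability at least $R^{-C}$ both inputs lie in $[-2,2]$ and all those neurons have preactivation in $[1,2]$. On the box, $\omega=1$ on this event. Given the event, Lemma 3 places $\tau$ in $(0,R^{-B}]$ with probability at least $c_0R^{-B}$. Since $\Gamma'$ has a constant sign, both quantities (9) have magnitude at least $n^{-1/2}R^{-C}$.

Estimating them within $n^{-1/2}Q^{-C}$ and taking their ratio gives (8) with relative error $\vartheta$, up to the common sign $\varsigma_v$. For $v=k$, the convention fixes this sign. Otherwise we try both.

*Sign and bias.* Let $g=\sum_u\hat w_{vu}\hat h_u$. If $v=k$, omit $u=k^*$ from this sum and use $u_0=k^*$ in Lemma 5. With the correct sign, on the box,

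$$|g-\lambda_v(\tau-b_v)|\le\lambda_v\sum_u|w_{vu}|\big((1+\vartheta)e_{\ell-1}+\vartheta Q^3\big)\le\lambda_vre_{\ell-1}.$$

By simulation, estimate the mean $\hat\mu$ and standard deviation $\hat\lambda_v$ of $g$ within $\lambda_v/100$. Put

$$\hat z=\frac{g-\hat\mu}{\hat\lambda_v},\qquad\varrho=\frac{\lambda_v}{\hat\lambda_v},\qquad z^*=-\frac{\lambda_vb_v+\hat\mu}{\hat\lambda_v},\qquad\zeta=3re_{\ell-1}.$$

Then $\varrho\in[0.9,1.1]$ and $|z^*|\le2B$. On the box, $|\hat z-\varrho\tau-z^*|\le0.4\zeta$.

For $|z|\le4B$, the window $\{|\hat z-z|\le\zeta\}$ has probability at least $c_0\zeta$, by Lemma 3. We can therefore estimate

$$F(z)=\mathbb E\big[fx_m\ \big|\ |\hat z-z|\le\zeta\big]$$

within $\kappa\zeta/10$. This is an average of $\Gamma(\tau)$ over values satisfying $|\varrho\tau+z^*-z|\le1.4\zeta$.

With the correct sign, $F(-4B)=F(-3B)=\Gamma(0)$. With the wrong sign, these two windows correspond to values of $\tau$ in $(0,8B]$ that are at least one apart, so their averages differ by at least $\kappa$. This determines $\varsigma_v$.

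Now scan a grid of spacing $\zeta$ upward from $-4B$. Stop at the first $z$ whose estimate differs from that of $F(-4B)$ by more than $\kappa\zeta/2$. We have $F(z)=\Gamma(0)$ for $z\le z^*-2\zeta$, and $|F(z)-\Gamma(0)|\ge\kappa\zeta$ for $z\ge z^*+3\zeta$. The scan thus stops within $4\zeta$ of $z^*$.

The estimate $-\hat\mu-\hat\lambda_vz$ of the rescaled bias then has error at most $14\lambda_vre_{\ell-1}$. The total error in $\hat t_v$ is at most $15\lambda_vre_{\ell-1}=\lambda_ve_\ell$, which completes the induction.

*Output weights.* For inputs $i,m$ in different branches of $k$,

$$\sqrt n\,H_{im}=\alpha_k\,\mathbb E[|\tilde t_k|x_ix_m]=2\alpha_k\lambda_kZ_{k,\{i,m\}} .$$

For inputs $i,i'$ in different branches of $u\in V_{L-1}$, Lemma 1(a) gives

$$\sqrt n\,H_{ii'}=\chi_u\,\mathbb E[\tilde h_ux_ix_{i'}]+\sum_{k:\,i,i'\in S(k)}\alpha_k\,\mathbb E[|\tilde t_k|x_ix_{i'}].\tag{10}$$

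By (5), the coefficients of $\alpha_k$ in the first equation and of $\chi_u$ in the second have magnitude at least $R^{-C}$. The sum has at most $R$ terms. We simulate the expectations with the estimated cones and solve, first for the $\alpha_k$ and then for the $\chi_u$.

All parameter errors are now at most $\vartheta Q^C$, with $C$ independent of the exponent defining $\vartheta$. For a shared neuron, keep the estimate from any one cone. There are $O(nR)$ parameters, so (3) gives both conclusions of the theorem once $\vartheta$ is a sufficiently small power of $1/Q$.

*Samples.* The labels are used only to estimate $\mathbb E[f\psi]$ within $n^{-1/2}Q^{-C}$, for known $\psi$ with $\mathbb E\psi=0$ and $\|\psi\|_4\le Q^C$. With an independent label $y'$, the estimator $(y-y')\psi(\boldsymbol x)$ is unbiased and has variance at most $(1+\sigma^2)Q^C$.

There are at most $d^3+nQ^C$ such estimates, in $O(L)$ adaptive rounds. Median-of-means estimation, with fresh samples in each round, gives the stated $N$. All simulations need only inverse-polynomial accuracy and take $\operatorname{poly}(d,N)$ time. ∎

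## Appendix D: Proofs of Theorems 2 and 3

In this appendix the box is $\|\boldsymbol x_{S(k)}\|_\infty\le R$. Let $\pi$ bound both the probability of its complement and the masses of the measures $\rho$ in Lemma 3. By (2), $\pi$ is smaller than any prescribed power of $1/R$ once $r_0$ is large. A remainder, plus any independent shift, falls in an interval of length $z$ with probability at most $Cz+\pi$.

**Proof of Theorem 2.** The upper bound is (3).

For the lower bound, fix $k$. Let $E_k$ be the largest parameter error among $\alpha_k$ and the weights and biases in its cone. Put

$$\epsilon_k=\sqrt n\,\operatorname{sd}\mathbb E[f_{\boldsymbol\theta}-f\mid \boldsymbol x_{S(k)}] .$$

Every mean-zero $\psi(\boldsymbol x_{S(k)})$ satisfies

$$|\mathbb E[(f_{\boldsymbol\theta}-f)\psi]|\le\epsilon_k\|\psi\|_2/\sqrt n .\tag{11}$$

We will show that $E_k\le R^C\epsilon_k$.

Divide the learner's preactivations by the true $\lambda_v$, to compare them with $t_v$. Let $\zeta$ be a small power of $1/R$, to be fixed below. Choose $C_1$ afterward, so that all preactivations and all functions $\tau$ move by less than $\zeta$ on the box. The isolation argument also gives $\mathbb E[f_{\boldsymbol\theta} x_m\mid \boldsymbol x_A]=\Gamma_{\boldsymbol\theta}(\tau_{\boldsymbol\theta})$, with $\Gamma_{\boldsymbol\theta}$ constant on $(-\infty,0]$.

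*Weights.* Build $\omega$ from the true preactivations. Multiply it by a Lipschitz cutoff in $\boldsymbol x_A$ that is one for $\|\boldsymbol x_A\|_\infty\le R/2$ and zero for $\|\boldsymbol x_A\|_\infty\ge R$. Identity (9) now holds exactly for both networks, and its two true values still have magnitude at least $n^{-1/2}R^{-C}$. By (8) and (11), each weight error is at most $R^C\epsilon_k$.

*Biases.* Let $M_\ell$ be the largest preactivation error on the box in layer $\ell$ of the cone, with $M_0=0$. For $v$ in layer $\ell$, let $\beta$ be its bias error divided by $\lambda_v$. Use $u_0=k^*$ if $v=k$. On the box,

$$|\tau_{\boldsymbol\theta}-\tau-\beta|\le M':=rM_{\ell-1}+R^C\epsilon_k .$$

Let $W_\pm=\{\pm\tau\in[\zeta,2\zeta],\ \|\boldsymbol x_A\|_\infty\le R\}$. Both events have probability at least $c\zeta$. Hence

$$\psi=x_m\Big(\frac{\mathbf 1_{W_+}}{\mathbb P(W_+)}-\frac{\mathbf 1_{W_-}}{\mathbb P(W_-)}\Big)$$

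has $\|\psi\|_2\le C\zeta^{-1/2}$. Put $\Xi(z)=(\Gamma_{\boldsymbol\theta}-\Gamma)(z)-(\Gamma_{\boldsymbol\theta}-\Gamma)(0)$. Since $\tau$ and $\tau_{\boldsymbol\theta}$ are both negative on $W_-$,

$$\mathbb E[(f_{\boldsymbol\theta}-f)\psi]=\mathbb E[\Gamma(\tau_{\boldsymbol\theta})-\Gamma(\tau)\mid W_+]+\mathbb E[\Xi(\tau_{\boldsymbol\theta})\mid W_+].\tag{12}$$

By Lemma 5, the first term has magnitude at least $\kappa(|\beta|-M')$.

For the second term, take $0\le z\le3\zeta$. Let $\Phi_{\boldsymbol\theta}(z)$ be $\alpha_k|\tilde t_k|$ evaluated with $z$ in place of $\tau_{\boldsymbol\theta}$. Then

$$\sqrt n\,\Xi(z)=\mathbb E\big[x_m\big(\Phi_{\boldsymbol\theta}(z)-\Phi_{\boldsymbol\theta^*}(z)-\Phi_{\boldsymbol\theta}(0)+\Phi_{\boldsymbol\theta^*}(0)\big)\big].$$

The inner difference is always at most $R^CE_k(1+\|\boldsymbol x_{S(k)}\|)$ in magnitude.

Consider the neurons strictly above $v$ in case (a), or the neuron $k^*$ in case (b). Suppose the input is in the box and their true preactivations at $z=0$ all exceed $R^C\zeta$ in magnitude. Then both functions $\Phi$ are affine on $[0,3\zeta]$, with slopes differing by at most $R^CE_k$. This event fails with probability at most $R^C(\zeta+\pi)$. By Cauchy–Schwarz,

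$$\sqrt n\,|\Xi(z)|\le R^CE_k\sqrt{\zeta+\pi}.$$

Combining this with (11) and (12) gives

$$|\beta|\le M'+R^CU,\qquad U:=\epsilon_k\zeta^{-1/2}+E_k\sqrt{\zeta+\pi}.$$

Thus $M_\ell\le2rM_{\ell-1}+R^CU$. Since $(2r)^L\le R^2$, every bias error is at most $R^CU$.

*Output weights and summation.* Subtracting the equations for $\alpha_k$ from Appendix C for the two networks gives the same bound for $\alpha_k$. Hence $E_k\le R^CU$, with $C$ independent of $\zeta$. Choose $\zeta$ so that $R^C\sqrt{\zeta+\pi}\le1/2$. This proves $E_k\le R^C\epsilon_k$.

By (10), the error in $\chi_u$ is at most $R^C$ times the largest $\epsilon_k$ among the top neurons occurring there. Lemma 2 gives $\sum_k\epsilon_k^2\le nR\operatorname{err}(\boldsymbol\theta)^2$. Each $\epsilon_k$ is used for at most $R^C$ parameters, so $\|\boldsymbol\Delta\|^2\le nR^C\operatorname{err}(\boldsymbol\theta)^2$.

*Correlation with the gradient.* Let $\bar E_k$ be the largest error among the parameters of $F_k$. Consider $F_k(\boldsymbol\theta)-F_k(\boldsymbol\theta^*)-\langle\nabla F_k(\boldsymbol\theta),\boldsymbol\Delta\rangle$. Its magnitude is always at most $R^C\bar E_k(1+\|\boldsymbol x_{S(k)}\|)$. When the two activation patterns agree, the bound gains a further factor $\bar E_k$. The patterns differ with probability at most $R^C(R^{-C_1}+\pi)$. Hölder's inequality and Lemma 2 give

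$$\operatorname{sd}\big(f_{\boldsymbol\theta}-f-\langle\nabla f_{\boldsymbol\theta},\boldsymbol\Delta\rangle\big)\le R^C(R^{-C_1}+\pi)^{1/4}\|\boldsymbol\Delta\|/\sqrt n .$$

After enlarging $C_1$, this is at most $\operatorname{err}(\boldsymbol\theta)/2$. The last claim follows by Cauchy–Schwarz. ∎

**Proof of Theorem 3.** Let $\boldsymbol g$ be the stochastic gradient. The expectation $\mathbb E\langle \boldsymbol g,\boldsymbol\Delta\rangle$ is the covariance in Theorem 2, so it is at least $\|\boldsymbol\Delta\|^2/(2nR^{C_2})$.

The vector $\nabla_{\boldsymbol\theta}f_{\boldsymbol\theta}$ has $O(nR)$ coordinates, each with $L^4$ norm at most $R^C/\sqrt n$. Together with (3), this gives $\mathbb E\|\boldsymbol g\|^2\le R^C(\|\boldsymbol\Delta\|^2/n+\sigma^2)$.

Projection keeps the iterates in the region of Theorem 2 and does not increase their distance to $\boldsymbol\theta^*$. For $\eta\le R^{-C}$, therefore,

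$$\mathbb E\|\boldsymbol\Delta_{j+1}\|^2\le\Big(1-\frac{\eta}{2nR^{C_2}}\Big)\mathbb E\|\boldsymbol\Delta_j\|^2+\eta^2R^C\sigma^2 .$$

Iterate, use $\|\boldsymbol\Delta_0\|^2\le CnR$, and apply (3). ∎

## Appendix E: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Run Steps 1–3 separately on each retained clique. Abandon a computation if it violates a degree, layering or magnitude bound from Appendices A–C, including the bound on path products. Output the sum of the resulting terms of (1). Each term keeps its own estimated cone, and each layer-$(L-1)$ input set is used once. Every true or estimated term is then $R^C/\sqrt n$-Lipschitz.

For any mask, connected inputs share a top neuron. Hence each clique has at most $R^2$ elements, and each input occurs in at most $R^C$ terms.

Call a top neuron *good* if its undirected neighborhood of radius $12L$ is a tree. A neighborhood that is not a tree contains a cycle of length at most $24L+1$, so at most $KR^C$ top neurons are not good.

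For a good $k$, the cliques meeting $S(k)$ are determined by top neurons whose cones lie within distance $8L$ of $k$. All uses of Lemma 1 in processing $k$ lie in this region. Its cone and $\alpha_k$ are therefore recovered as in Theorem 1. The same holds for $\chi_u$ when all top neurons whose inputs meet $S(u)$ are good.

The correctly recovered terms contribute error at most $\varepsilon$. Every missing or incorrect term lies within distance $O(L)$ of a top neuron that is not good, so there are at most $KR^C$ of them. Each has variance at most $R^C/n$. The coloring argument of Lemma 2 bounds the variance of their sum by $KR^C/n$. ∎

**Proof of Remark 4.1.** To count cycles of length $l\le30L$, choose a starting node in at most $(L+1)n$ ways and a sequence of groups in at most $(2r)^l$ ways. The resulting walk closes into a cycle with probability at most $1/(n/r-l)\le2r/n$. Thus $\mathbb EK\le R^C$, and Markov's inequality proves the claim. ∎

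**Proof of Theorem 5.** Fix $\lfloor2d/r\rfloor$ disjoint blocks of $r/2$ inputs. Their normalized sums are independent standard normals. Choose $2^L$ of them and combine them along a binary tree using

$$z\circ z'=|z+z'|-|z-z'|=2\operatorname{sign}(zz')\min\{|z|,|z'|\},$$

rescaling to unit variance between levels. The minimum of $2^\ell$ independent absolute normals has root mean square $\asymp2^{-\ell}$, so each rescaling factor is $\asymp1$.

Each operation uses four ReLUs with preactivations $(\pm z\pm z')/\sqrt2$, which have mean zero and variance one. The first-layer weights are $\pm r^{-1/2}$, and we take $a_k=\pm1/2$ at the top.

Replace each neuron below the top by $r/8$ identical copies. Distribute each outgoing weight $w$ among the copies as $\pm r^{-1/2}+8w/r$, with half of each sign. The function is unchanged, all fan-ins equal $r$, and (A1)–(A3) hold.

The resulting function is odd under negation of each chosen block and does not depend on the other blocks. The $M=\binom{\lfloor2d/r\rfloor}{2^L}$ choices therefore give orthogonal mean-zero functions with a common norm $\asymp1$.

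Answer zero to a query whenever that is valid. By Bessel's inequality, zero is invalid for at most $C/\varepsilon_0^2$ of the targets. The hypothesis produced after all-zero answers is within $c$ of at most one target. For a uniformly random target, the success probability is thus at most $(1+Cq/\varepsilon_0^2)/M$. ∎
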